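# A SHORT ROUND-OFF ERROR ANALYSIS OF THE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be a real symmetric positive definite matrix and let $\hat x:=A^{-1}b$. Cauchy's gradient method (GM) approaches $\hat x$ by minimizing the objective function $F(x):=(\hat x-x,A(\hat x-x))$ along successive residuals. Starting from $x_0$, and as long as $r_i\ne0$, it computes

$$r_i:=b-Ax_i,\qquad a_i:=(r_i,r_i)/(r_i,Ar_i),\qquad x_{i+1}:=x_i+a_ir_i. \tag{1}$$

The effect of round-off on this process was studied by Woźniakowski [7] and then by Bollen [2]. Bollen's main theorem [2, Theorem 3] compares the decrease of $F$ in one floating point step with the decrease that an exact line search along the computed residual would give. It shows that the two nearly agree, provided that underflow and overflow do not occur, that $A$ is not too ill-conditioned for the working precision, and that the residual is still above round-off level. From this he derives the good-behavior (backward stability) of the GM. He treats general descent methods in [1] and [3].

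The later results known to us do not contain this theorem. De Klerk, Glineur and Taylor [4] allow a relative error in the search direction, but their line search and update are exact. Sinha [6] treats recursively updated residuals, under a restriction which for general $A$ involves the square of the condition number. The simplest proof we know is therefore the one in [2], and our comparisons refer to it. We have not consulted the texts of [1] and [3].

We give a shorter proof, under the same hypotheses and with a smaller first order bound. The idea is to change units after the step has been carried out, so that the *computed* residual has norm 1 and Rayleigh quotient 1. The step length and the decrease of $F$ are then both close to 1. Pythagoras' theorem reduces the whole effect of rounding the update to one number, and the theorem follows from a single inequality, (16) below. This inequality is not asymptotic, so it also yields explicit constants. In [2] these require a second pass through the proof, for which the reader is referred to [1].

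We take from [2] the rounding model, the elementary bounds for the separate operations (rederived below), and the observation that an error in the step length affects $F$ only to second order. Normalizing by homogeneity is a familiar device. Scaling arguments occur, for other purposes, in both [4] and [6].

Section 2 introduces the change of units for the exact GM. Subsection 3.1 fixes the rounding model. In Subsection 3.2 we prove the main theorem, and then its companion for the Euclidean error [2, Theorem 4], whose proof is omitted in [2]. Subsection 3.3 deduces good-behavior and does not use the companion theorem. Section 4 contains some remarks.

Throughout, $(\cdot,\cdot)$ is the Euclidean inner product, $\|\cdot\|$ is the Euclidean or spectral norm, and $\varkappa:=\|A\|\|A^{-1}\|$. When one step is considered we write $x,y,r,a$ for $x_i,x_{i+1},r_i,a_i$. The exact residual is $\hat r:=b-Ax$, so that $F(x)=\|A^{-1/2}\hat r\|^2$.

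## 2. The exact gradient method

For $s,t>0$ consider the change of units

$$A\to sA,\qquad (x,y,\hat x)\to t\,(x,y,\hat x),\qquad (b,r,\hat r)\to st\,(b,r,\hat r),\qquad a\to a/s. \tag{2}$$

It preserves the relations (1). If $r\neq0$, the choice $s=(r,r)/(r,Ar)$, $st=1/\|r\|$ gives

$$(r,r)=(r,Ar)=1. \tag{3}$$

We then call the step *normalized*. By (3) the number 1 lies between the extreme eigenvalues of $A$, so

$$1\le\|A\|\le\varkappa,\qquad \|A^{-1}\|\le\varkappa. \tag{4}$$

Moreover, $r-Ar$ is orthogonal to $r$, and $\|Ar\|^2\le\|A\|(r,Ar)$. Hence

$$\|r-Ar\|\le\|Ar\|\le\|A\|^{1/2}. \tag{5}$$

Note that (4) and (5) hold for any vector $r$ satisfying (3). Finally, for every vector $h$,

$$F(x)-F(x+h)=2(\hat r,h)-(h,Ah). \tag{6}$$

In a normalized exact step we have $a=1$ and $h=r=\hat r$. Thus $F$ decreases by exactly 1, from a value which by (4) is at most $\varkappa$. This proves the classical bound $F(y)\le(1-1/\varkappa)F(x)$. We shall follow the same argument in floating point arithmetic.

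## 3. The perturbed gradient method

### 3.1. Notations, definitions and conventions

**Rounding errors.** From now on $r$, $a$ and $y$ are the quantities computed from a machine vector $x$, with relative precision $\varepsilon>0$ and without underflow or overflow. The model of [2] states that

$$
\begin{aligned}
r&=(I+G_1)\big(b-(A+E_1)x\big),\\
a&=\frac{(1+\xi)\,\big((I+D_1)r,\,r\big)}{\big((I+D_2)r,\,(A+E_2)r\big)},\\
y&=(I+G_3)\big(x+(I+G_2)ar\big),
\end{aligned}
\tag{7}
$$

where

$$|\xi|\le\varepsilon,\qquad\|G_j\|\le\varepsilon,\qquad\|E_j\|\le\varepsilon C_1\|A\|,\qquad\|D_j\|\le\varepsilon C_2 .$$

The constants $C_1$ and $C_2$ describe the accuracy of matrix by vector products and of inner products.

**Normalization.** The relations (7) and the accompanying bounds are preserved by (2) if we also replace $E_j$ by $sE_j$. They are all that we use, so it does not matter that the rescaled quantities need not be machine numbers. The number $\varkappa$ and all the quotients in Theorems 1 and 2 are unchanged by (2). We may therefore assume (3) for the computed residual whenever $r\ne0$.

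**$O$-notation.** A statement made *under the restriction* $\theta\to0$ is asserted for $\theta\le\theta_0$, and $O(\theta^k)$ denotes a quantity of modulus at most $K\theta^k$. Here $\theta_0$ and $K$ are positive absolute constants. The symbol $o$ of [2] is our $O(\theta)$.

**Good-behavior.** As in [2] and [7], a method is *well-behaved* if, whatever $x_0$, some computed iterate solves a system $(A+\delta A)x_i=b$ with $\|\delta A\|\le g\varepsilon\|A\|$. The factor $g$ may depend on the dimension, as $C_1$ does, but not on $A$, $b$ or $x_0$.

### 3.2. The two basic theorems

We begin by reading off one estimate from each line of (7).

LEMMA 1. *Let $\hat r\ne0$ and $\varphi:=\|A\|\|x\|/\|\hat r\|$. Suppose that*

$$\delta:=\varepsilon+\varepsilon(1+\varepsilon)C_1\varphi<1,\qquad 
\beta:=\varepsilon(1+\varepsilon C_2)(1+C_2+C_2\varkappa^{1/2}+C_1\varkappa)<1 .$$

*Then $r\ne0$, and $a$ is defined and positive. After normalization we have, with $w:=y-x-ar$,*

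$$\|r-\hat r\|\le\frac{\delta}{1-\delta},\qquad |a-1|\le\frac{\beta}{1-\beta},\qquad \|w\|\le\varepsilon\big(\|x\|+(2+\varepsilon)a\big). \tag{8}$$

*Proof.* Since $r-\hat r=G_1\hat r-(I+G_1)E_1x$,

$$\|r-\hat r\|\le\varepsilon\|\hat r\|+\varepsilon(1+\varepsilon)C_1\|A\|\|x\|=\delta\|\hat r\|. \tag{9}$$

So $r\neq0$ and we normalize. Then $\|\hat r\|\le1/(1-\delta)$, which gives the first bound.

By (3), (4) and (5), the numerator and denominator of $a$ are $1+\lambda$ and $1+\mu$, where

$$|\lambda|\le\varepsilon C_2+\varepsilon(1+\varepsilon C_2),\qquad|\mu|\le\varepsilon C_2\varkappa^{1/2}+\varepsilon(1+\varepsilon C_2)C_1\varkappa .$$

Thus $|\lambda|+|\mu|\le\beta$, which gives $a>0$ and the second bound. The third follows from $w=G_3x+(G_2+G_3+G_3G_2)ar$. ■

The following is the main theorem.

THEOREM 1. *Let $\hat r\ne0$, let $y$ be computed from $x$ by one step (7), and put*

$$\varphi:=\frac{\|A\|\|x\|}{\|\hat r\|},\qquad\hat\gamma:=\frac{|(\hat r,r)|}{\|A^{-1/2}\hat r\|\,\|A^{1/2}r\|}.$$

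*Under the restriction*

$$\theta:=\varepsilon\{\varkappa^{1/2}(1+C_2+C_1\varkappa^{1/2})+(1+C_1)\varphi\}\to0 \tag{10}$$

*we have*

$$\frac{\|A^{1/2}(\hat x-y)\|^2}{\|A^{1/2}(\hat x-x)\|^2}=1-\hat\gamma^2(1+\nu), \tag{11}$$

*where*

$$|\nu|\le2\varepsilon(\varphi+2\varkappa^{1/2})+O(\theta^2). \tag{12}$$

*In particular, the bound of* [2, Theorem 3] *holds:*

$$|\nu|\le4\varepsilon\{1+\varkappa^{1/2}+\varphi\}\big(1+O(\theta)\big)+\varepsilon\{\varkappa^{1/2}(C_2+C_1\varkappa^{1/2})+C_1\varphi\}\,O(\theta). \tag{13}$$

*Proof.* Both $\delta$ and $\beta$ are $O(\theta)$, so Lemma 1 applies. Normalize, and put

$$c:=(\hat r,r),\qquad\zeta:=\|r-\hat r\|+|a-1|,\qquad\omega:=\|A\|^{1/2}\|w\| .$$

By (4), $\|A\|^{1/2}$ is at most $\|A\|$ and at most $\varkappa^{1/2}$. Hence (8) gives

$$\omega\le\varepsilon\big(\varphi\|\hat r\|+(2+\varepsilon)a\varkappa^{1/2}\big). \tag{14}$$

Taking $h=ar+w$ in (6), we find

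$$F(x)-F(y)-c^2=-(a-c)^2+2(\hat r-aAr,\,w)-(w,Aw). \tag{15}$$

Here $|a-c|\le\zeta$ and $(w,Aw)\le\omega^2$. By (4) and (5), the vector $\hat r-aAr=(r-Ar)+(\hat r-r)+(1-a)Ar$ has norm at most $(1+\zeta)\|A\|^{1/2}$. Therefore

$$\big|F(x)-F(y)-c^2\big|\le2\omega+(\zeta+\omega)^2. \tag{16}$$

Since $\hat\gamma^2F(x)=c^2$, the left-hand side is $c^2|\nu|$. By (8), $\zeta=O(\theta)$, so each of $a$, $c$, $\|\hat r\|$ is $1+O(\theta)$. By (14), $\omega\le\varepsilon(\varphi+2\varkappa^{1/2})+O(\theta^2)=O(\theta)$. Thus (16) gives (12).

Finally, (13) follows on writing one factor of $\theta^2$ as $\varepsilon\{\varkappa^{1/2}+\varphi\}+\varepsilon\{\varkappa^{1/2}(C_2+C_1\varkappa^{1/2})+C_1\varphi\}$. ■

The same normalization handles the Euclidean error. Here we also need the Kantorovich inequality (see, e.g., [4, Theorem 4.1]): for every vector $v$,

$$(v,Av)(v,A^{-1}v)\le\frac{(\varkappa+1)^2}{4\varkappa}\,(v,v)^2. \tag{17}$$

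The next result implies [2, Theorem 4], where the restriction is the same and every coefficient in the bound is at least as large.

THEOREM 2. *Let $\hat r\neq0$, let $y$ be computed from $x$ by one step (7), and put*

$$\psi:=\frac{\|A^{1/2}\|\|x\|}{\|A^{-1/2}\hat r\|},\qquad
\hat\sigma:=\frac{(\hat r,r)\|A^{-1/2}r\|^2}{\|A^{1/2}r\|^2\|A^{-1}\hat r\|^2},\qquad
\hat\varrho:=\frac{(\hat r,r)\|r\|^2}{\|A^{1/2}r\|^2(\hat r,A^{-1}r)}.$$

*Under the restriction*

$$\theta_1:=\varepsilon\{\varkappa^{1/2}(1+C_2+C_1\varkappa^{1/2})+(1+C_1\varkappa^{1/2})\psi\}\to0$$

*we have $\|\hat x-y\|^2/\|\hat x-x\|^2=1-\hat\sigma(2-\hat\varrho+\eta)$, where*

$$|\eta|\le2\varepsilon\{\varkappa^{1/2}(2+C_2+C_1\varkappa^{1/2})+3+C_2+\varkappa^{1/2}(1+2C_1)\psi\}\big(1+O(\theta_1)\big). \tag{18}$$

*Proof.* In this proof $p\lesssim q$ means $p\le q\,(1+O(\theta_1))$. Since $\varphi\le\varkappa^{1/2}\psi$, both $\delta$ and $\beta$ are $O(\theta_1)$. Apply Lemma 1 and normalize. Then $a$, $c:=(\hat r,r)$ and $\|\hat r\|$ are $1+O(\theta_1)$.

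Put $e:=\hat x-x=A^{-1}\hat r$ and $N:=(r,A^{-1}r)$. By (3) and the Schwarz inequality, $N\ge1$. Multiplying (9) by $\|A^{-1/2}\|$ gives

$$\|A^{-1/2}(r-\hat r)\|\le\delta_1\|A^{-1/2}\hat r\|,\qquad\delta_1:=\varepsilon\varkappa^{1/2}\big(1+(1+\varepsilon)C_1\psi\big)=O(\theta_1).$$

Together with (8) this shows that $F(x)=N(1+O(\theta_1))$ and that

$$a=c(1+\tau),\quad|\tau|\lesssim\delta+\beta,\qquad (e,r)=N(1+\chi),\quad|\chi|\lesssim\delta_1 .$$

Now

$$\|e\|^2-\|\hat x-y\|^2=2a(e,r)-a^2+W,\qquad W:=2(e-ar,w)-\|w\|^2 .$$

Divide by $\hat\sigma\|e\|^2=cN$ and use $\hat\varrho=c/(e,r)$. The result is

$$2-\hat\varrho+\eta=2(1+\tau)(1+\chi)-\hat\varrho(1+\tau)^2(1+\chi)+W/(cN).$$

For small $\theta_1$ we have $0<\hat\varrho\le2$. The coefficients $2-2\hat\varrho$ of $\tau$ and $2-\hat\varrho$ of $\chi$ then have modulus at most 2, so

$$|\eta|\le2|\tau|+2|\chi|+|W|/(cN)+O(\theta_1^2). \tag{19}$$

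It remains to bound $W$. For small $\theta_1$ we have $0<a\le2(e,r)$, and hence $\|e-ar\|\le\|e\|$. By (4) and (8), $\|w\|\lesssim\varepsilon(\psi F(x)^{1/2}+2)$, so $\|w\|^2/N=O(\theta_1^2)$. From (4), and from (17) with $v=A^{1/2}e$, we get respectively

$$\|e\|\le\varkappa^{1/2}F(x)^{1/2},\qquad 2\|e\|\|\hat r\|\le(\varkappa^{1/2}+1)F(x).$$

Consequently

$$|W|/(cN)\lesssim2\varepsilon(\varkappa^{1/2}\psi+\varkappa^{1/2}+1)+O(\theta_1^2).$$

Insert the bounds for $\tau$, $\chi$ and $W$ in (19) and use $\varphi\le\varkappa^{1/2}\psi$. This gives (18) up to a term $O(\theta_1^2)$. That term is absorbed, because $\varepsilon$ times the expression in braces in (18) is at least $\theta_1$. ■

### 3.3. Good-behavior of the gradient method

To obtain explicit constants we only have to substitute numbers in (16). The hypotheses below are (69) and (70) of [2], where the conclusion has $20\varkappa$ in place of $4\varkappa$.

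PROPOSITION 1. *Let $\hat r\ne0$, let $y$ be computed from $x$ by one step (7), and suppose that*

$$\varepsilon\{\varkappa^{1/2}(1+C_2+C_1\varkappa^{1/2})+2(1+C_2)\}\le1/40, \tag{20}$$

$$\varepsilon(6+C_1)\varphi\le1/8. \tag{21}$$

*Then $F(y)\le\big(1-\frac1{4\varkappa}\big)F(x)$.*

*Proof.* As $\varkappa\ge1$, condition (20) implies $\varepsilon(1+C_2)\le\frac1{120}$. Hence

$$\delta\le\tfrac1{120}+\tfrac{121}{120}\cdot\tfrac18<\tfrac17,\qquad\beta\le\tfrac{121}{120}\cdot\tfrac1{40}<\tfrac1{31}.$$

So Lemma 1 applies, and this is all that the derivation of (14) and (16) required. After normalization, (8) gives $\|r-\hat r\|\le\frac16$ and $|a-1|\le\frac1{30}$. Thus $\zeta\le\frac15$, $c\ge\frac56$ and $\|\hat r\|\le\frac76$. By (14),

$$\omega\le\tfrac1{48}\cdot\tfrac76+\tfrac{241}{120}\cdot\tfrac{31}{30}\cdot\tfrac1{40}<\tfrac1{12}.$$

The right-hand side of (16) is therefore at most $\frac16+(\frac{17}{60})^2<\frac14$, and $F(x)-F(y)\ge\frac{25}{36}-\frac14=\frac{16}{36}$. By (4), $F(x)\le\varkappa\|\hat r\|^2\le\frac{49}{36}\varkappa$. Since $\frac{16}{49}>\frac14$, the assertion follows. ■

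PROPOSITION 2. *Let $b\ne0$, let (20) hold, and let $\{x_i\}$ be computed according to (7) from any machine vector $x_0$. Then there is a first index $m$ such that*

$$\|b-Ax_m\|\le8\varepsilon(6+C_1)\|A\|\|x_m\|, \tag{22}$$

*and $F(x_{i+1})\le\big(1-\frac1{4\varkappa}\big)F(x_i)$ for all $i<m$. Moreover, $(A+\delta A)x_m=b$ for some $\delta A$ with $\|\delta A\|\le8\varepsilon(6+C_1)\|A\|$.*

*Proof.* At an iterate where (22) fails, the residual is nonzero and (21) holds. So the next step is defined and Proposition 1 applies. If (22) failed at every iterate, then $x_i\to\hat x\ne0$. The left-hand side of (22) would tend to zero and the right-hand side to a positive limit, a contradiction.

Since $b\neq0$, (22) forces $x_m\ne0$. Following Rigal and Gaches [5], take $\delta A:=(b-Ax_m)x_m^{T}/\|x_m\|^2$. ■

Thus the GM is well-behaved on systems with $b\neq0$ that satisfy (20).

## 4. Final remarks

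1. The proof of Theorem 1 uses only (2)–(7) and Lemma 1. The proof in [2] first compares several inner products of $r$ and $\hat r$, and passes from the computed step length to the optimal one through two successive relative errors. It then estimates four first order terms and three second order terms, each a quotient of norms and inner products [2, (58) and (59)]. Under (3) the comparison of step lengths becomes $|a-c|\le\zeta$. By (5), one quantity $\omega$ controls both the linear and the quadratic effect of $w$, so the term-by-term estimates are not needed.

2. Identity (15) also identifies the first order part of $\nu$. In a normalized step, under the restriction (10),

$$\nu=2(r-Ar,\,w)+O(\theta^2).$$

Only the rounding of the update enters this term, which explains why $C_1$ and $C_2$ are absent from the leading part of (12).

3. The leading part of (12) can be halved. We have $\|r-Ar\|^2=\|Ar\|^2-1$. By (5) this is at most $\|A\|-1\le\|A\|^2/4$, and by (17) with $v=A^{1/2}r$ it is at most $\varkappa/4$. Remark 2 and (8) then give $|\nu|\le\varepsilon(\varphi+2\varkappa^{1/2})+O(\theta^2)$ under the restriction (10).
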